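# Maximum Likelihood for Paired Matrix Graphs: One Subject Separates Nonexistence from Near-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A study that scans each subject twice yields a pair of dependent $p\times q$ matrices per subject. Ye, Xia and Li (2019) model such a pair by a normal law whose within-scan and between-scan covariances are Kronecker products, and they compare the two brain networks through regression residuals. We ask how many subjects are needed to fit this model by maximum likelihood. For comparable $p$ and $q$, a bounded number suffices for either scan alone. We show that the pair needs $n_*=2(p+q-1)$ subjects, and that in large dimensions the entire transition occurs at the last one. With $n_*-1$ subjects, the profile likelihood of every pair of networks is infinite with probability tending to one. With $n_*$ subjects, the estimator exists almost surely and, without any penalty or constraint, recovers both partial correlation matrices at the minimax rate up to logarithmic factors. Both statements allow any between-scan dependence in the model whose largest canonical correlation is bounded away from one.

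**Keywords:** Brain connectivity; Hopf–Stiefel number; Matrix normal distribution; Maximum likelihood threshold; Partial correlation; Random bilinear equations.

## 1 Introduction

Functional connectivity studies record $p$ brain regions at $q$ time points and summarize the recording by a graph of partial correlations between regions. A common working model is the matrix normal distribution, whose covariance is the Kronecker product of a spatial and a temporal factor. It underlies methods for both estimating the graph (Zhou, 2014) and testing its edges (Xia and Li, 2017).

One attraction of this model is that it can be fitted from very few subjects. Existence of the maximum likelihood estimator (MLE) was studied by Drton, Kuriki and Hoff (2021) and Améndola et al. (2021), and settled by Derksen and Makam (2021). With $n$ subjects, the MLE exists almost surely if $p^2+q^2-npq$ is nonpositive or equals $\gcd(p,q)^2$, and otherwise the likelihood is unbounded. Franks et al. (2021) obtained nearly optimal error bounds through geodesic convexity; see He and Cheng (2026) for recent work on tensors.

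Many studies scan the same subject before and after a treatment or a disease conversion. Ye, Xia and Li (2019) introduced a joint model for this design, in which the covariance between the scans is also a Kronecker product. Their test does not use the joint likelihood. That likelihood is nevertheless the natural basis for fitting the model and comparing its submodels, and to our knowledge it has not been studied. Pairing only multiplies the number of parameters by about four, so one might expect a few subjects to suffice again. The single-scan theory cannot decide this. It relies on the model being one orbit of a group, and the paired model is not.

In this article we show that the paired likelihood changes abruptly at $n_*=2(p+q-1)$ subjects. The number itself comes from a dimension count for bilinear equations, of the kind that arise in two-dimensional canonical correlation analysis (Lee and Choi, 2007). Our main results concern the two sides of this number, on which a dimension count is silent. Below $n_*$, the issue is whether the equations have a *real* solution. Breiding, Eggleston and Rosana (2024) computed the expected number of real solutions of one standard Gaussian bilinear system, and Subag (2023) used second moments for rotation-invariant polynomial systems. We prove that our system, which couples two dependent scans, has a real solution with high probability even at $n_*-1$. At $n_*$, the issue is that approximate solutions can still create very high peaks in the likelihood. We prove that these peaks do not spoil the estimated networks.

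Section 2 sets up the likelihood and reduces existence to the bilinear equations. Section 3 states the main results. Section 4 evaluates the thresholds for the designs of Ye, Xia and Li (2019). Conditions, lemmas and proofs are in the appendix.

## 2 Paired likelihood

### 2.1 Problem formulation

Let $X_k,Y_k\in\mathbb R^{p\times q}$ be the two scans of subject $k$, where $p,q\ge2$. Put $N=2pq$ and $x_k=(\operatorname{vec}X_k,\operatorname{vec}Y_k)\in\mathbb R^N$. Here vec stacks rows, so that $\operatorname{vec}(uv^\top)=u\otimes v$. The paired model $\mathcal M$ consists of the positive definite matrices
$$
\Sigma=\begin{pmatrix}S_1\otimes T_1&S_{12}\otimes T_{12}\\ S_{12}^\top\otimes T_{12}^\top&S_2\otimes T_2\end{pmatrix},
$$
with $p\times p$ spatial factors, $q\times q$ temporal factors, and $S_t,T_t$ positive definite. It is a cone, and it is closed in the set of positive definite matrices. The network of scan $t$ is the partial correlation matrix $R_t$, obtained by scaling $S_t^{-1}$ to have unit diagonal.

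The $x_k$ are independent $N(0,\Sigma_0)$ vectors with $\Sigma_0\in\mathcal M$. An MLE is a minimizer over $\mathcal M$ of
$$
L(\Sigma)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}\hat\Gamma),\qquad \hat\Gamma=\frac1n\sum_{k=1}^nx_kx_k^\top .
$$
Let $\pi_n$ be the probability that an MLE exists. If the mean is unknown, every existence threshold below increases by one.

### 2.2 Canonical form

Given $\Sigma\in\mathcal M$, let $a_1\ge\dots\ge a_p$ be the singular values of $S_1^{-1/2}S_{12}S_2^{-1/2}$. Multiply the left and right singular vectors by $S_1^{-1/2}$ and $S_2^{-1/2}$, respectively, and rescale them to unit length. This gives bases $(u_i)$ and $(u_i')$ of $\mathbb R^p$. Define $b_l,v_l,v_l'$ from the temporal factors in the same way. Under $\Sigma$, the $pq$ pairs
$$
(u_i^\top Xv_l,\ u_i'^\top Yv_l')\tag{1}
$$
are independent and have correlations $a_ib_l$. The largest canonical correlation between the scans is $\gamma(\Sigma)=a_1b_1<1$.

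### 2.3 Exact relations

Let
$$
\mathcal W=\{(u\otimes v,\ u'\otimes v'):u,u'\in\mathbb R^p,\ v,v'\in\mathbb R^q\}.
$$
This is a closed cone of dimension $n_*=2(p+q-1)$. An *exact relation* is a nonzero $w\in\mathcal W$ orthogonal to the sample, so that
$$
u^\top X_kv+u'^\top Y_kv'=0,\qquad k=1,\dots,n .
$$

**Proposition 1.** *(i) If the sample has no exact relation, then an MLE exists.*

*(ii) For almost every sample with an exact relation, the following holds for all positive definite $S_1,T_1,S_2,T_2$. The function $L$ is unbounded below on the members of $\mathcal M$ whose diagonal blocks are multiples of $S_1\otimes T_1$ and $S_2\otimes T_2$.*

Thus, apart from a null set, failure of existence makes the profile likelihood infinite at every pair $(R_1,R_2)$. In particular, the likelihood ratio for the hypothesis $R_1=R_2$ is then undefined.

## 3 Theory

Conditions (A1) and (A2) are given in Appendix A. They bound $\gamma(\Sigma_0)$ and $\|R_t\|$, respectively. The positive constants $c,C$ depend only on those bounds.

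We begin with statements that need no condition. The Hopf–Stiefel number $p\circ q$ is the least $r$ such that $(y+z)^r=0$ in $\mathbb F_2[y,z]/(y^p,z^q)$. It lies between $\max(p,q)$ and $p+q-1$.

**Proposition 2.** *For every $\Sigma_0\in\mathcal M$:*

*(i) $\pi_n=1$ if and only if $n\ge n_*$;*

*(ii) $\pi_n=0$ if $n<2(p\circ q)$;*

*(iii) if $p$ and $q$ are even, then $\pi_n>0$ for $n\ge n_*-2$.*

Existence can therefore have a probability strictly between zero and one, as Buhl (1993) found for graphical models. The range left open can be wide. If $p=q$ is a power of two, it runs from $2p$ to $4p-3$. Our first theorem shows that existence is unlikely throughout this range.

**Theorem 1.** *Suppose (A1) holds. For every $n\le n_*-1$,*
$$
\pi_n\le C\,\frac{\log^2(p+q)}{\min(p,q)} .
$$

We turn to $n\ge n_*$. With $\lambda_1,\dots,\lambda_N$ the eigenvalues of $\Sigma_0^{-1}\Sigma$, define
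$$
d(\Sigma)=\sum_{j=1}^N\min\{1,(\lambda_j-1)^2\},\qquad \delta=\frac{(p^2+q^2)\log n}{n}.
$$
The loss $d$ is a truncated squared relative Frobenius error. Up to the logarithm, $\delta$ is of the order of the number of parameters divided by $n$.

**Theorem 2.** *Suppose (A1) holds and $n\ge n_*$. With probability at least $1-C/n$, every MLE $\hat\Sigma$ satisfies*
$$
L(\Sigma_0)-L(\hat\Sigma)\le C\delta,\qquad d(\hat\Sigma)\le C\delta.\tag{2}
$$
*If (A2) also holds, then on the same event its networks satisfy*
$$
\|\hat R_t-R_t\|_F^2\le C\{\delta/q+(\delta/q)^2\},\qquad t=1,2.\tag{3}
$$

The following standard lower bound provides the benchmark.

**Proposition 3.** *Let $p$ exceed an absolute constant and let $n\ge n_*$. For every estimator $\tilde R_1$ there is a $\Sigma_0\in\mathcal M$, with independent scans, $T_1=T_2=I$ and $\|R_t\|\le2$, under which $\|\tilde R_1-R_1\|_F^2\ge cp^2/(nq)$ with probability at least $1/2$.*

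When $p\asymp q$, the right side of (3) is at most $C(\log n)^2p^2/(nq)$ for all $n\ge n_*$. The MLE is then within a squared logarithm of the lower bound as soon as it exists almost surely. At $n_*-1$, with probability tending to one, the profile likelihood cannot distinguish any two pairs of networks. At $n_*$, the squared errors of all $p^2$ fitted partial correlations sum to $O_P(\log^2p)$.

We do not claim that the MLE is unique or consistent in operator norm. Whether the logarithms can be removed, and the sharp rate for $\hat R_t$ when $p$ and $q$ are of different orders, remain open.

## 4 Sample sizes in brain connectivity studies

The table evaluates Proposition 2 for the three simulation designs and the Alzheimer's disease data of Ye, Xia and Li (2019). The single-scan threshold is that of Derksen and Makam (2021). All entries are exact.

| $(p,q)$ | Subjects used | Single-scan threshold | $2(p\circ q)$ | $n_*$ |
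|---|---|---|---|---|
| $(200,50)$ | 15 | 4 | 496 | 498 |
| $(200,200)$ | 15 | 1 | 512 | 798 |
| $(800,200)$ | 15 | 4 | 1984 | 1998 |
| $(116,130)$ | 23 | 3 | 488 | 490 |

For the Alzheimer's dimensions, $\binom{243}{115}$ is odd and $\binom{244}{115}$ is even, so $116\circ130=244$. Hence $\pi_n=0$ for $n\le487$, $0<\pi_n<1$ for $n=488,489$, and $\pi_n=1$ for $n\ge490$. Three subjects suffice for either scan alone.

These results do not affect the test of Ye, Xia and Li. They show that a likelihood analysis at such sample sizes needs regularization. One option is to impose $\gamma(\Sigma)\le\gamma_1<1$. If $D$ is the block diagonal part of $\Sigma$, this gives $(1-\gamma_1)D\preceq\Sigma\preceq2D$ and hence $L(\Sigma)\ge L(2D)+N\log\{(1-\gamma_1)/2\}$. The restricted likelihood is then bounded whenever both single-scan likelihoods are.

# Appendix

## A Regularity conditions

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

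**(A1)** $\gamma(\Sigma_0)\le\gamma_0$ for a constant $\gamma_0<1$.

**(A2)** The true networks satisfy $\|R_1\|,\|R_2\|\le c_1$ for a constant $c_1$.

Both hold if $\Sigma_0$ has a bounded condition number. We assume no sparsity and no lower bound on the traces of the between-scan factors.

Invertible row and column transformations, applied separately to each scan, preserve $\mathcal M$, $\gamma$, $d$, differences of $L$, and the existence of an exact relation. Except when discussing $R_t$, we may therefore assume
$$
\Sigma_0=\begin{pmatrix}I&A\otimes B\\A^\top\otimes B^\top&I\end{pmatrix},\qquad \|A\|,\|B\|\le1,\qquad(1-\gamma_0)I\preceq\Sigma_0\preceq2I.\tag{4}
$$
All lemmas assume (4) and that $n$ exceeds a large constant. Put $m=\min(p,q)$.

## B Technical lemmas

We use three published facts.

- **(F1)** The common real zero set of polynomials of degree at most $D$ in $k$ variables has at most $D(2D-1)^{k-1}$ connected components (Milnor, 1964).
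- **(F2)** A family of $s\ge k$ such polynomials takes at most $(CDs/k)^k$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; Pollack and Roy, 1993).
- **(F3)** For $\epsilon\le1$, the unit sphere of $\mathbb R^k$ has an $\epsilon$-net of size at most $2k(3/\epsilon)^{k-1}$ (Rudelson and Vershynin, 2009).

Lemmas 1 and 2 are used for Theorem 1. We adapt the energy method for hitting probabilities (Kahane, 1985). At $n=n_*-1$ the usual energy diverges logarithmically. We cut it off at a very small scale to obtain an approximate relation, and pass to an exact one by a tube estimate in the spirit of Lotz (2015).

**Lemma 1.** *Let $n=n_*-1$, $m\ge C\log^2n$ and $\epsilon=e^{-n^4}$. There is a probability measure $\mu$ on $\{w\in\mathcal W:w^\top\Sigma_0w=1\}$ such that, for every $w_0$ in its support,*
$$
\int\max\{1-(w_0^\top\Sigma_0w)^2,\ \epsilon^2\}^{-n/2}\,d\mu(w)\le1+\frac{C\log^2n}{m}.
$$

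*Proof.* Choose linear isometries $\iota,\iota':\mathbb R^p\to\mathbb R^{2p}$ with $\iota^\top\iota'=A$, and $\jmath,\jmath':\mathbb R^q\to\mathbb R^{2q}$ with $\jmath^\top\jmath'=B$. Call their ranges $E,E',F,F'$, and identify $u,u',v,v'$ with their images. The linear map sending $(u\otimes v,u'\otimes v')$ to $uv^\top+u'v'^\top$ carries the $\Sigma_0$ inner product to the Frobenius inner product.

Put $\eta=n^{-6}$. Under a measure $\nu$, draw $u,u',v,v'$ uniformly from the unit spheres of $E,E',F,F'$ and $\sigma$ uniformly from $[0,\eta]$, all independently. Set
$$
Z=uv^\top+(1+\sigma)u'v'^\top .
$$
Let $\mu$ be the law of $Z/\|Z\|_F$ conditional on $|u^\top u'|\le\eta$ and $|v^\top v'|\le\eta$. A coordinate of a uniform unit vector has a symmetric unimodal density on $[-1,1]$, so the conditioning event has probability at least $\eta^2$. On this event, $\|Z\|=1+O(\eta)$ and $\|Z\|_F^2=2+O(\eta)$.

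Fix one such $Z_0$, with components $u_0,u_0',v_0,v_0',\sigma_0$. Let $U=\operatorname{span}(u_0,u_0')$ and $V=\operatorname{span}(v_0,v_0')$, and write $P_U$ for the orthogonal projection onto $U$. Choose a plane $E_0\subset E$ containing $P_EU$, and put $\xi=|P_{E_0}u|^2$. The complement of $E_0$ in $E$ is orthogonal to $U$. Define $\xi',\zeta,\zeta'$ likewise from $u',v,v'$.

Put $a=(p-2)/2$ and $b=(q-2)/2$, so that $n=4(a+b)+5$. Under $\nu$, the variables $\xi,\xi'$ have density $a(1-\xi)^{a-1}$, and $\zeta,\zeta'$ have density $b(1-\zeta)^{b-1}$. These four variables, the directions of the four planar projections, and $\sigma$ are independent. The directions are uniform on circles.

Let $r$ be the cosine of the angle between $Z$ and $Z_0$, and put $s=(1-r^2)^{1/2}$. We have $|u^\top Z_0v|\le\|Z_0\|\sqrt{\xi\zeta}$, and similarly for $u',v'$. On the conditioning event it follows that
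$$
|r|\le\bar r+C\eta,\qquad \bar r=\tfrac12\bigl(\sqrt{\xi\zeta}+\sqrt{\xi'\zeta'}\bigr).\tag{5}
$$
Set $\tau=200(\log_2n)/\sqrt{pq}$. We cover the domain of integration by three regions.

*Region 1: $|r|\le\tau$.* Since $n\tau^2\le C\log^2n/m$, the integrand is at most $(1-\tau^2)^{-n/2}\le1+C\log^2n/m$.

*Region 2: $|r|>\tau$ and $s>n^{-2}$.* By (5), $1-\bar r^2\le s^2(1+Cn^{-2})$. Concavity and the arithmetic–geometric mean inequality give $1-\bar r^2\ge\{(1-\xi\zeta)(1-\xi'\zeta')\}^{1/2}$. As $n=4(a+b-2)+13$,
$$
s^{-n}\le Cn^{26}\{(1-\xi\zeta)(1-\xi'\zeta')\}^{-(a+b-2)}.
$$
The density of $(\xi,\zeta)$ times $(1-\xi\zeta)^{-(a+b-2)}$ equals
$$
ab\,(1+g_1)^{-(a-1)}(1+g_2)^{-(b-1)},\qquad g_1=\frac{\xi(1-\zeta)}{1-\xi},\quad g_2=\frac{\zeta(1-\xi)}{1-\zeta}.\tag{6}
$$
This is always at most $ab$, and $g_1g_2=\xi\zeta$. By (5), one of the two pairs, say $(\xi,\zeta)$, has $\sqrt{\xi\zeta}\ge\tau/2$. If $\max(g_1,g_2)\ge1$, then (6) is at most $ab\,2^{-(m-4)/2}$. Otherwise $1+g_i\ge2^{g_i}$, and (6) is at most
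$$
ab\,2^{-2\sqrt{(a-1)(b-1)\xi\zeta}}\le ab\,2^{-\tau\sqrt{pq}/4}=ab\,n^{-50}.
$$
The region therefore contributes at most $C\eta^{-2}n^{26}(ab)^2n^{-50}\le1/n$.

*Region 3: $s\le n^{-2}$.* We claim that
$$
\mu(s\le h)\le Cn^{21}4^{-m}h^n,\qquad 0<h\le n^{-2}.\tag{7}
$$
If $s\le h$, then $\|Z-\lambda Z_0\|_F^2\le2h^2(1+C\eta)$ for some $\lambda$. By (4), both $uv^\top-\lambda u_0v_0^\top$ and $(1+\sigma)u'v'^\top-\lambda(1+\sigma_0)u_0'v_0'^\top$ have norm at most $Ch$. Consequently $|\sigma-\sigma_0|\le Ch$, and each of $u,u',v,v'$ is within $Ch$ of its counterpart in $Z_0$, up to sign. The resulting restrictions on $\sigma$ and the four planar directions have $\nu$-probability at most $Ch^5/\eta$.

Moreover, the Gram matrix of $P_Vv$ and $(1+\sigma)P_Vv'$ is $I+O(n^{-2})$. Hence
$$
\|P_{U^\perp}ZP_V\|_F^2\ge(1-Cn^{-2})\bigl(|P_{U^\perp}u|^2+|P_{U^\perp}u'|^2\bigr)\ge(1-Cn^{-2})(2-\xi-\xi').
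$$
The same argument applies to $P_UZP_{V^\perp}$. These two matrices are orthogonal blocks of $Z-\lambda Z_0$, so
$$
4-\xi-\xi'-\zeta-\zeta'\le2h^2(1+Cn^{-2}).
$$
By Dirichlet's integral, this event has $\nu$-probability at most
$$
C\,4^{a+b}\,\frac{\Gamma(a+1)^2\Gamma(b+1)^2}{\Gamma(2a+2b+1)}\,h^{4(a+b)}\le Cn^34^{-m}h^{n-5}.
$$
The last step applies the beta integral bound $\Gamma(y+1)\Gamma(z+1)\le4^{-\min(y,z)}\Gamma(y+z+2)$, first at $(a,b)$ and then at $(a+b,a+b)$. Independence and the conditioning factor $\eta^{-2}$ give (7).

Integrating by parts, the region contributes
$$
n^{2n}\mu(s\le n^{-2})+\int_\epsilon^{n^{-2}}nh^{-n-1}\mu(s\le h)\,dh\le Cn^{21}4^{-m}(1+n^5)\le1/n .
$$
Adding the three bounds proves the lemma. ∎

**Lemma 2.** *Let $n\ge p+q$, and let $\mathcal U\subset\mathbb R^{nN}$ be the set of samples with an exact relation. For $h>0$, the probability that the sample is within $h$ of $\mathcal U$ in the maximum norm is at most $\mathbb P(\mathcal U)+Cn^37^{2n^3}h$.*

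*Proof.* The set $\mathcal U$ is closed, and $nN\le n^3/2$. Let $\mathcal U_j$ consist of the samples obtained from $\mathcal U$ by changing each of the first $j$ coordinates by at most $h$.

A line parallel to the $j$th axis meets $\mathcal U_{j-1}$ in the projection of a real algebraic set. Its variables are the position on the line, the vectors $u,v,u',v'$, the changes $e_i$, and slack variables $f_i$. Its equations are the $n$ orthogonality relations, $|w|^2=1$, and $e_i^2+f_i^2=h^2$. There are at most $2n^3$ variables, and the degrees are at most four.

By (F1), the intersection is a union of at most $7^{2n^3}$ intervals, possibly points. So $\mathcal U_j\setminus\mathcal U_{j-1}$ has length at most $2h7^{2n^3}$ on the line. By (4), each coordinate has conditional density at most $C$ given the others. Sum over $j$. ∎

The remaining lemmas are used for Theorem 2 and assume $n\ge n_*$. Then $2p,2q\le n$ and $N\le n^2/2$. Put $\kappa_2=n^{-41}$. Put $\kappa_1=\kappa_2$ if $n\ge4(p+q)$, and $\kappa_1=n^{-21n}$ otherwise.

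**Lemma 3.** *There is a constant $c_0\in(0,1)$ such that the following hold with probability at least $1-C/n$.*

*(a) $\operatorname{tr}\hat\Gamma\le n^3$.*

*(b) $n^{-1}\sum_k(u^\top X_kv)^2\ge c_0$ for all unit $u,v$, and likewise for $Y_k$.*

*(c) For all unit $v,v'$ and $j=1,2$, the $j$th smallest eigenvalue of the sample second moment matrix of $(X_kv,Y_kv')\in\mathbb R^{2p}$ is at least $\kappa_j$. The same holds for $(X_k^\top u,Y_k^\top u')$ with unit $u,u'$.*

*Proof.* Part (a) is Markov's inequality.

For (b), the vector $f(u,v)=(u^\top X_kv)_k$ is standard normal in $\mathbb R^n$. A union bound over $1/4$-nets gives $\max|f|\le C\sqrt n$ with probability at least $1-e^{-n}$. On that event, if $|f|\le\epsilon\sqrt n$ somewhere, then $|f|\le C\epsilon\sqrt n$ at a point of a product of $\epsilon$-nets. By (F3) there are at most $n^2(3/\epsilon)^{n/2}$ such points, and at each the probability is at most $(C\epsilon)^n$. A small constant $\epsilon$ proves (b).

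For (c), let $G$ be a standard normal $n\times2p$ matrix, and put $r_j=j(n-2p+j)$. Suppose its $j$th smallest singular value is at most $\epsilon$. Then $\|GO\|\le\epsilon$ for some $2p\times j$ matrix $O$ with orthonormal columns. By the Cauchy–Binet formula, some set $J$ of $j$ rows has $|\det O_J|\ge1/(2p)$, and so $\|O_J^{-1}\|\le n$.

Considering $GOO_J^{-1}$, we see that each column of $G$ indexed by $J$ is within $n\epsilon$ of the span of the columns outside $J$. For fixed $J$, these distances are independent $\chi_{n-2p+j}$ variables, and $\mathbb P(\chi_k\le y)\le y^k$. The event thus has probability at most $n^2(n\epsilon)^{r_j}$.

Now let $M(v,v')$ have rows $(X_kv,Y_kv')$. These are independent, with covariance at least $(1-\gamma_0)I$. Under (a), moving $v$ and $v'$ by at most $\epsilon/n^2$ changes $M$ by at most $\epsilon$ in operator norm. Note that $r_j\ge2q-1$. By (F3), the probability that (a) holds and some $M(v,v')$ has $j$th smallest singular value at most $\epsilon$ is bounded by
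$$
n^2(n^3/\epsilon)^{2q-2}\cdot n^2(n^2\epsilon)^{r_j}\le n^{9r_j}\epsilon^{r_j-2q+2}.
$$
If $j=2$, or if $n\ge4(p+q)$, then $r_j\ge4q$ and we take $\epsilon=n^{-20}$. In the remaining case $r_1\le n$, and we take $\epsilon=n^{-10n}$. Each choice makes the bound at most $1/n$ and has $\epsilon^2/n\ge\kappa_j$. Transposing the scans gives the last assertion. ∎

Set $\theta=n^{-44}$, $\beta=n^{-5}$ and $\alpha=\beta^2\theta^3$, and define
$$
\Psi(\Sigma)=\log\det(I+\alpha\Sigma^{-1})-\log\det(I+\beta\Sigma).
$$
This function decreases in the positive semidefinite order. Its first term measures the likelihood gained from tiny eigenvalues, and its second the likelihood lost to huge ones. The next lemma is the key step for Theorem 2: within $\mathcal M$, the loss offsets the gain from all tiny eigenvalues but one.

**Lemma 4.** *On the event of Lemma 3, every $\Sigma\in\mathcal M$ with $\Sigma\succeq\hat\Gamma/N$ satisfies $\Psi(\Sigma)\le C\delta$.*

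*Proof.* By symmetry assume $q\le p$. Let $\mu_1\le\dots\le\mu_N$ be the eigenvalues of $\Sigma$, and use its canonical form. Let $V_l$ be the matrix of the map $x\mapsto(Xv_l,Yv_l')$. It has orthonormal rows. Under $\Sigma$, the vectors $V_lx$ are independent and together determine $x$, so
$$
\Sigma^{-1}=\sum_{l=1}^qV_l^\top(V_l\Sigma V_l^\top)^{-1}V_l .
$$
By Lemma 3(c), each summand has norm at most $N/\kappa_1$ and at most one eigenvalue above $N/\kappa_2$. Hence
$$
\mu_1\ge\kappa_1/n^3,\qquad\mu_{q+1}\ge\theta.\tag{8}
$$

Let $D$ be the block diagonal part of $\Sigma$, and put $\Lambda=\|D\|$. Its blocks have orthonormal bases of product eigenvectors, so Lemma 3(b) gives $D\succeq\theta I$.

The diagonal blocks of $V_1\Sigma V_1^\top$ have norm at most $\Lambda$. After these blocks are whitened, its eigenvalues are $1\pm a_ib_1$. Its second smallest eigenvalue is therefore at most $\Lambda(1-a_2b_1)$, and by Lemma 3(c) it is at least $\theta$. Thus $1-a_2b_1\ge\theta/\Lambda$. The transposed argument gives $1-a_1b_2\ge\theta/\Lambda$. The second smallest eigenvalue of $D^{-1/2}\Sigma D^{-1/2}$ is $1-\max(a_2b_1,a_1b_2)$, so
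$$
\mu_2\ge\theta^2/\Lambda.\tag{9}
$$

Let $S\otimes T$ be a block of $D$ with norm $\Lambda$, and let $s_i,t_l$ be the eigenvalues of its factors in decreasing order. For $2\le i\le q$, we have $(s_1t_i)(s_it_1)=\Lambda s_it_i\ge\Lambda\theta$. By interlacing and (9),
$$
\det(I+\beta\Sigma)\ge\prod_{i=2}^q(1+\beta s_1t_i)(1+\beta s_it_1)\ge(1+\beta^2\Lambda\theta)^{q-1}\ge\prod_{j=2}^q(1+\alpha/\mu_j).
$$
Together with (8), this yields
$$
\Psi(\Sigma)\le\log(1+\alpha n^3/\kappa_1)+N\alpha/\theta .
$$
If $n\ge4(p+q)$, the right side is at most $1/n$. Otherwise it is at most $22n\log n\le C\delta$. ∎

Let $\mathcal F\supset\mathcal M$ consist of the positive definite matrices $(\Sigma^{-1}-P)^{-1}$, where $\Sigma\in\mathcal M$ and $P$ vanishes outside one diagonal block. On that block, $P$ has the form $(O_1\otimes O_2)\Pi(O_1\otimes O_2)^\top$ with $O_1,O_2$ orthogonal and $\Pi$ diagonal. The next proof combines (F2) with the affinity argument of Barron and Cover (1991).

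**Lemma 5.** *With probability at least $1-2/n$, every $\Sigma\in\mathcal F$ satisfies*
$$
L(\Sigma)-L(\Sigma_0)\ge c\,d(\Sigma)-\Psi(\Sigma)-C\delta .
$$

*Proof.* Put $H=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$, $\tilde\Gamma=\Sigma_0^{-1/2}\hat\Gamma\Sigma_0^{-1/2}$, and $\ell(Q)=-\log\det Q+\operatorname{tr}(Q\tilde\Gamma)$. Then $L(\Sigma)-L(\Sigma_0)=\ell(H^{-1})-\ell(I)$. Define
$$
Q=(H+\tfrac\alpha2I)^{-1}+2\beta I .
$$
By (4), the ordered eigenvalues $\lambda_j$ of $H$ and $\mu_j$ of $\Sigma$ satisfy $2\lambda_j\ge\mu_j$. Hence
$$
\log\det(QH)\ge\sum_j\log\frac{1+2\beta\lambda_j}{1+\alpha/(2\lambda_j)}\ge-\Psi(\Sigma).
$$
Round each entry of $Q$ down to a multiple of $\beta/N$, and add $\beta I$. The result $\bar Q$ satisfies $Q\preceq\bar Q\preceq Q+2\beta I\preceq H^{-1}+4\beta I$. With probability at least $1-1/n$ we have $\operatorname{tr}\hat\Gamma\le n^3$, and then
$$
\ell(\bar Q)\le\ell(H^{-1})+\Psi(\Sigma)+C/n^2.\tag{10}
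$$

Let $\mathcal Q$ be the deterministic set of all such $\bar Q$. For each of the two positions of $P$, the entries of $Q$ are rational functions of at most $5(p^2+q^2)$ parameters. By Cramer's rule, they can be written with degrees at most $n^C$ and with denominators positive at all admissible parameters. They are bounded by $2/\alpha+2\beta$. The rounding is therefore determined by the signs of at most $n^C$ polynomials of degree at most $n^C$. By (F2), $\log|\mathcal Q|\le C(p^2+q^2)\log n$.

For fixed $\bar Q$ with eigenvalues $y_j$, a Gaussian integral gives
$$
\mathbb E\,e^{-n\{\ell(\bar Q)-\ell(I)\}/4}=e^{-(n/2)\sum_j\phi(y_j)},\qquad\phi(y)=\log\frac{1+y}{2\sqrt y}.
$$
By Markov's inequality and a union bound, with probability at least $1-1/n$, all $\bar Q\in\mathcal Q$ satisfy
$$
\ell(\bar Q)-\ell(I)\ge2\sum_j\phi(y_j)-C\delta.\tag{11}
$$
Finally, $\phi(y)\ge c\min\{1,(y-1)^2\}$. By Weyl's inequality, the $y_j$ can be ordered so that $|y_j-(\lambda_j+\alpha/2)^{-1}|\le4\beta$. Thus $d(\Sigma)\le C\sum_j\phi(y_j)+CN\beta^2$. Combine this with (10) and (11). ∎

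## C Proofs

### C.1 Proof of Proposition 1

(i) By compactness, $w^\top\hat\Gamma w\ge\kappa|w|^2$ on $\mathcal W$ for some $\kappa>0$. Given $\Sigma\in\mathcal M$, let $G$ be the matrix mapping $x$ to the variables (1). Then $G\Sigma G^\top$ is block diagonal, with $2\times2$ blocks $C_{il}$. The two rows of $G$ belonging to a block are orthonormal and span a subspace of $\mathcal W$. Therefore
$$
L(\Sigma)\ge-2\log|\det G|+\sum_{i,l}\{\log\det C_{il}+\kappa\operatorname{tr}C_{il}^{-1}\}.
$$
The first term is nonnegative by Hadamard's inequality. Each summand is bounded below, and tends to infinity as an eigenvalue of $C_{il}$ tends to zero or infinity. On a sublevel set of $L$, the matrices $G$ and $C_{il}$ thus stay in compact sets of invertible and positive definite matrices, respectively. Since $\mathcal M$ is relatively closed, the sublevel set is compact, and the minimum is attained.

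(ii) We first find a relation $w=(w_1,w_2)$ with both halves nonzero. On $u,v\ne0$, the map $(X_1,\dots,X_n,u,v)\mapsto(u^\top X_kv)_k$ is a submersion. By parametric transversality, zero is a regular value of $(u,v)\mapsto(u^\top X_kv)_k$ for almost every sample. If a relation has $w_2=0$, this last map therefore takes all values near zero, at nonzero $u,v$. It can then cancel the contribution of any sufficiently small nonzero product vector $w_2$. The case $w_1=0$ is symmetric.

Choose multiples $D_t$ of $S_t\otimes T_t$ with $w_t^\top D_tw_t=1$, and put $D=\operatorname{diag}(D_1,D_2)$. For $0<\rho<1$, let $\Sigma_\rho$ have block diagonal part $D$ and cross block $-\rho D_1w_1w_2^\top D_2$. This block is a Kronecker product, because each $D_tw_t$ is a product vector.

The matrix $D^{-1/2}\Sigma_\rho D^{-1/2}$ has eigenvalue $1-\rho$ on $D^{1/2}w$, one eigenvalue $1+\rho$, and all others equal to one. So $\Sigma_\rho\in\mathcal M$. Every $D^{-1/2}x_k$ is orthogonal to $D^{1/2}w$, which gives
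$$
L(\Sigma_\rho)\le L(D)+\log(1-\rho^2)\longrightarrow-\infty\qquad(\rho\to1).\qquad∎
$$

### C.2 Proof of Proposition 2

(i) The unit vectors of $\mathcal W$ form a semialgebraic set of dimension $n_*-1$. The pairs consisting of such a vector and a sample orthogonal to it form a set of dimension $n_*-1+n(N-1)$. If $n\ge n_*$, this is less than $nN$. Almost surely there is then no exact relation, and Proposition 1(i) applies.

If $n<n_*$, take a unit $w\in\mathcal W$ with both halves nonzero. Near $w$, the unit vectors of $\mathcal W$ form a manifold. Choose $x_1,\dots,x_n$ to be linearly independent tangent vectors at $w$. The map $w'\mapsto(x_k^\top w')_k$ vanishes at $w$ and is a submersion there. By the implicit function theorem, all nearby samples have an exact relation. Proposition 1(ii) gives $\pi_n<1$.

(ii) We extend the classical argument of Hopf and Stiefel for nonsingular bilinear maps (see Shapiro, 2000). Over $(\mathbb{RP}^{p-1}\times\mathbb{RP}^{q-1})^2$, consider the line bundles spanned by $u\otimes v$ and $u'\otimes v'$. Their first Stiefel–Whitney classes are $e=y+z$ and $e'=y'+z'$ in the cohomology ring
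$$
\mathbb F_2[y,z,y',z']/(y^p,z^q,y'^p,z'^q).
$$
A sample with no exact relation embeds their direct sum in the trivial bundle of rank $n$. The complement has rank $n-2$ and total class $(1+e)^{-1}(1+e')^{-1}$. With $h=p\circ q-1$, its component of degree $2h$ is $e^he'^h\ne0$. Hence $n-2\ge2h$. For $n<2(p\circ q)$, every sample therefore has an exact relation, and $\pi_n=0$.

(iii) Identify $\mathbb R^p$ and $\mathbb R^q$ with the complex polynomials of degrees below $p/2$ and $q/2$. Multiplication is a real bilinear map $f$ into $\mathbb R^{p+q-2}$ with no zero divisors. Choose $n_*-2$ observations such that
$$
(u^\top X_kv+u'^\top Y_kv')_k=(f(u,v),f(u',v')).
$$
This sample has no exact relation. That property is open and persists when observations are added, so $\pi_n>0$. ∎

### C.3 Proof of Theorem 1

A relation for a sample is also a relation for each subsample. By Proposition 1, it suffices to take $n=n_*-1$ and bound $1-\mathbb P(\mathcal U)$. We may assume $m\ge C\log^2n$ for a large $C$, since otherwise the claim is trivial.

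With $\mu$ and $\epsilon$ from Lemma 1, put
$$
\Xi=\int\exp\Bigl\{-\frac1{2\epsilon^2}\sum_{k=1}^n(x_k^\top w)^2\Bigr\}\,d\mu(w).
$$
Gaussian integration gives $\mathbb E\Xi=(1+\epsilon^{-2})^{-n/2}$ and
$$
\frac{\mathbb E\Xi^2}{(\mathbb E\Xi)^2}=\iint\Bigl\{1-\frac{(w_0^\top\Sigma_0w)^2}{(1+\epsilon^2)^2}\Bigr\}^{-n/2}d\mu(w)\,d\mu(w_0).
$$
The expression in braces is at least $\max\{1-(w_0^\top\Sigma_0w)^2,\epsilon^2\}$. By Lemma 1 and Chebyshev's inequality, $\Xi\ge\mathbb E\Xi/2$ with probability at least $1-C\log^2n/m$.

On this event, some $w$ in the support of $\mu$ satisfies
$$
\sum_k(x_k^\top w)^2\le\epsilon^2\{n\log(1+\epsilon^{-2})+2\log2\}\le3n^5\epsilon^2 .
$$
By (4), $|w|^2\ge1/2$. Projecting each $x_k$ onto $w^\perp$ therefore moves it by at most $n^3\epsilon$, and produces a sample in $\mathcal U$. Lemma 2 gives
$$
\pi_n=1-\mathbb P(\mathcal U)\le\frac{C\log^2n}{m}+Cn^67^{2n^3}e^{-n^4}.
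$$
The last term is at most $1/n$, which proves the theorem. ∎

### C.4 Proof of Theorem 2

We may assume that $n$ is large. Work on the events of Lemmas 3 and 5, and let $\hat\Sigma$ be any MLE. Optimality along the ray through $\hat\Sigma$ gives $\operatorname{tr}(\hat\Sigma^{-1}\hat\Gamma)=N$, so $\hat\Sigma\succeq\hat\Gamma/N$. By Lemmas 4 and 5 and the monotonicity of $\Psi$,
$$
L(\Sigma)-L(\Sigma_0)\ge c\,d(\Sigma)-C\delta\qquad\text{for all }\Sigma\in\mathcal F\text{ with }\Sigma\succeq\hat\Sigma.\tag{12}
$$
Taking $\Sigma=\hat\Sigma$ and using $L(\hat\Sigma)\le L(\Sigma_0)$ proves (2).

We prove (3) for $t=1$. The truncated loss does not control large eigenvalues of the fitted precision matrix, so we bound these first. Let $\hat D$ be the first diagonal block of $\hat\Sigma$, and put $K=2/c_0$. Let $P$ equal the positive part $(\hat D^{-1}-KI)_+$ on that block, and zero elsewhere.

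By the Schur complement formula, $\Sigma'=(\hat\Sigma^{-1}-P)^{-1}$ is positive definite, and $\det\Sigma'=\det\hat\Sigma\,\det(I+P/K)$. Also $\Sigma'\in\mathcal F$ and $\Sigma'\succeq\hat\Sigma$. Lemma 3(b) gives $\operatorname{tr}(P\hat\Gamma)\ge c_0\operatorname{tr}P$, so
$$
L(\Sigma')\le L(\hat\Sigma)+(K^{-1}-c_0)\operatorname{tr}P\le L(\Sigma_0)-\tfrac12c_0\operatorname{tr}P .
$$
By (12), $\operatorname{tr}P\le C\delta$.

The first diagonal block of $\Sigma_0$ is $I$. Hence $\hat D-I$ is an isometric compression of $\Sigma_0^{-1/2}\hat\Sigma\Sigma_0^{-1/2}-I$, and its singular values are dominated by those of the latter matrix. Put $\psi(\omega)=\min\{|\omega-1|,(\omega-1)^2\}$. For $\omega>0$,
$$
\psi(\omega)\le C\min\{1,(\omega^{-1}-1)^2\}+(\omega-K)_+ .
$$
The eigenvalues of $\hat D^{-1}$ are products $\omega_i\omega_l'$ of spatial and temporal eigenvalues. Summing the last inequality gives
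$$
\sum_{i,l}\psi(\omega_i\omega_l')\le Cd(\hat\Sigma)+\operatorname{tr}P\le C\delta .
$$
Choose the $l$ with the smallest sum over $i$, and rescale the factors so that $\omega_l'=1$. This leaves $\hat R_1$ unchanged and yields
$$
\sum_i\psi(\omega_i)\le C\varepsilon,\qquad\varepsilon=\delta/q.\tag{13}
$$

Return to the original coordinates, and scale the regions so that the true $S_1^{-1}$ equals $R_1$. Then $\hat S_1^{-1}=W\operatorname{diag}(\omega_i)W^\top$ for some $W$ with $WW^\top=R_1$. Write $\hat S_1^{-1}=R_1+E$, and split $E=E_1+E_2$ according to whether $\omega_i\le2$ or $\omega_i>2$. By (13) and (A2),
$$
\|E_1\|_F^2\le C\varepsilon,\qquad E_2\succeq0,\qquad\operatorname{tr}E_2\le C\varepsilon .
$$
Thus $\|E\|_F^2\le C(\varepsilon+\varepsilon^2)$, and the set $J=\{i:|E_{ii}|>1/2\}$ has at most $C\varepsilon$ elements.

On the principal submatrix indexed by the complement of $J$, we have $\hat R_1=F(R_1+E)F$ with $F=\operatorname{diag}\{(1+E_{ii})^{-1/2}\}$. Here $\|F\|\le\sqrt2$ and $\|F-I\|_F\le C\|E\|_F$. The Frobenius error on this submatrix is therefore at most $C\|E\|_F$.

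The norm of a positive semidefinite matrix is at most the sum of the norms of two complementary principal submatrices. Hence $\|\hat R_1\|\le C(1+\|E\|_F)+|J|\le C(1+\varepsilon)$. In a positive semidefinite matrix with unit diagonal, each squared row length is at most the operator norm. The rows and columns in $J$ thus contribute at most $C|J|(1+\varepsilon)$ to $\|\hat R_1-R_1\|_F^2$. This proves (3). ∎

### C.5 Proof of Proposition 3

Consider symmetric $p\times p$ matrices $M$ with zero diagonal and other entries $\pm1$. By Hoeffding's inequality and a $1/4$-net, at least half of them have $\|M\|\le C\sqrt p$. A greedy Hamming packing selects $e^{cp^2}$ of these with pairwise squared Frobenius distances at least $cp^2$.

Take independent scans, let $S_2,T_1,T_2$ be identity matrices, and set $S_1^{-1}=R_1=I+hM/\sqrt{nq}$ for a small constant $h$. Since $nq\ge p$, the eigenvalues of $R_1$ lie in $[1/2,3/2]$. The pairwise Kullback–Leibler divergences of the samples are at most $Ch^2p^2$. The networks are separated by at least $ch^2p^2/(nq)$ in squared Frobenius norm. For small enough $h$, Fano's inequality gives the claim. ∎
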